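# Data-driven Hyper-parameter Tuning for Bayesian Inference: Polynomial Sample Complexity at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for data-driven hyperparameter tuning model training as minimization, which can be written in first-order logic. Bayesian and Gibbs methods integrate instead, and quantifier elimination does not apply to them. We prove that they too can be tuned from polynomially many instances. Consider $p$ hyperparameters, $d$ model parameters, and objectives described by $M$ polynomials of degree at most $\Delta$. Then $O\big((p^2d^2+pd^2\log(dM\Delta))/\epsilon^2\big)$ instances suffice to tune a bounded posterior validation loss. The bound needs no convexity, no continuity, and no limit on the coefficients, the hyperparameters or the temperature. It follows from an analogue of Warren's sign-pattern theorem for integrals over semi-algebraic sets. We also treat the marginal likelihood, give an $\Omega(pd\log\Delta)$ lower bound, and apply the results to Bayesian ReLU networks.

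## 1 Introduction

In data-driven algorithm design (Gupta & Roughgarden, 2017), a learner sees problem instances $x$ from an unknown distribution and must choose a hyperparameter $\alpha\in\mathbb R^p$ that works well on new ones. In machine learning, $\alpha$ acts indirectly. It shapes a training objective $f(x,\alpha,\theta)$, training produces a model $\theta\in\mathbb R^d$, and a validation objective $g(x,\alpha,\theta)$ scores that model.

Le, Nguyen & Nguyen (2026) gave a general answer when training returns the minimizer of $f$ with the best validation score. For piecewise polynomial $f$ and $g$, this rule is a first-order formula over the reals. Eliminating its quantifiers gives a sample complexity polynomial in $p$ and $d$, with no dependence on Lipschitz constants or condition numbers.

Many learning methods average rather than minimize. Bayesian inference, tempered posteriors, the exponential mechanism and Langevin dynamics at stationarity all produce the distribution

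$$
\pi_{x,\alpha}(d\theta)=\frac{e^{-f(x,\alpha,\theta)}}{Z_x(\alpha)}\,d\theta,\qquad Z_x(\alpha)=\int_\Theta e^{-f(x,\alpha,\theta)}\,d\theta. \tag{1}
$$

Here $\alpha$ contains prior scales, noise levels and the temperature. It is tuned through the marginal likelihood $Z_x(\alpha)$ or through the posterior mean of $g$.

Neither quantity is semi-algebraic, even for polynomial $f$. Covering arguments deteriorate without limit as the posterior sharpens. Additive approximations of integrals do not help either, because a posterior mean is a ratio of two arbitrarily small integrals. This paper shows that a purely structural, polynomial bound holds nonetheless.

**Contributions.**

- Theorem 4.2 bounds the number of ways in which $N$ pairs of parametric integrals can compare, up to a multiplicative margin. The logarithm of this number is polynomial in the numbers of parameters and integration variables.
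- Theorems 5.1 and 6.1 give polynomial sample complexity for the marginal likelihood and the posterior validation loss. Theorem 6.2 shows that a factor $pd\log\Delta$ is necessary.
- Corollary 6.3 covers zero-temperature limits. For continuous objectives, the bi-level loss of Le et al. is one such limit.
- Section 7 applies the framework to Bayesian ReLU networks with Gaussian or logistic likelihood.

**Technical challenges.** We need an importance sampler that depends on $\alpha$ in a simple way and has small *relative* error. It must find the posterior mass, which can lie in a thin curved region spanning arbitrarily many scales. For example, $f=\beta\theta_1^2\theta_2^2$ on $[0,1]^2$ has $Z\asymp\beta^{-1/2}\log\beta$. The usual way to resolve such regions is cylindrical decomposition, whose complexity is doubly exponential in $d$.

We draw one coordinate at a time instead. After smoothing, each conditional marginal is a period of a family of hypersurfaces. Hodge theory shows that it can concentrate only at locations and scales determined by the critical values of a single projection. These values are computed directly from the original polynomials, so projections are never iterated.

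**Notations.** $\mathbb D(t,r)$ is the complex disc with center $t$ and radius $r$. We write $y_{<k}=(y_1,\dots,y_{k-1})$. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants. Throughout, $M,\Delta\ge2$.

### 1.1 Related Works

**Data-driven hyperparameter tuning.** Balcan, Nguyen & Sharma (2025) treated one hyperparameter with $f\equiv g$. Le et al. (2026) handled several hyperparameters and validation losses, and Nguyen & Nguyen (2026) sharpened their bounds. All three concern minimization. Goyal et al. (2026) analyze finitely many Langevin updates, with a pseudo-dimension bound linear in the number of updates. Such a bound does not reach the stationary law (1).

**Complexity of parametric integrals.** Sign-pattern bounds are known for polynomials (Warren, 1968; Goldberg & Jerrum, 1995) and Pfaffian functions (Karpinski & Macintyre, 1997). Our counting step follows their method. Volumes of definable sets admit first-order additive approximations (Koiran, 1995). Volumes of semi-algebraic families are definable in an o-minimal structure (Comte, Lion & Rolin, 2000), which gives finiteness without a polynomial bound. We know of no earlier multi-parameter bound that is both scale-free and polynomial in the dimension.

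**Periods.** Lairez, Mezzarobba & Safey El Din (2019) compute volumes by smoothing a set and viewing its slice volumes as periods. We use the same viewpoint. Wronskian factorization was applied to Abelian integrals by Ilyashenko & Yakovenko (1995). A recent polynomial bound on their zeros (arXiv:2612.22725) uses the variation of the Hodge norm of a family of curves in the hyperbolic metric. Our one-variable Lemma C.1 rests on these principles, and we prove it for hypersurfaces of any dimension. The main new step is the passage from one-variable estimates to many hyperparameters through a sequential sampler.

## 2 Preliminaries

### 2.1 Backgrounds on Learning Theory

**Definition 2.1 (Fat-shattering dimension).** A class $\mathcal L$ *$\gamma$-shatters* $x_1,\dots,x_N$ if there are thresholds $t_i$ such that, for every $\sigma\in\{\pm1\}^N$, some $\ell\in\mathcal L$ satisfies $\sigma_i(\ell(x_i)-t_i)\ge\gamma$ for all $i$. The largest such $N$ is $\mathrm{fat}_\gamma(\mathcal L)$.

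The next result combines the entropy bound of Mendelson & Vershynin (2003) with Dudley's integral, under the usual measurability conventions.

**Theorem 2.2.** Let $\mathcal L$ take values in $[-H,H]$, with $\mathrm{fat}_{\gamma H}(\mathcal L)\le V\log(2/\gamma)$ for all $\gamma\in(0,1]$. Then with $O\big(H^2(V+\log(1/\delta))/\epsilon^2\big)$ independent instances, with probability at least $1-\delta$, every empirical mean is within $\epsilon/2$ of its expectation. In particular, empirical risk minimization (ERM) has excess risk at most $\epsilon$.

### 2.2 Semi-algebraic Sets and Classical Estimates

A set has *complexity* $(M,\Delta)$ if membership in it is determined by the signs of at most $M$ real polynomials of degree at most $\Delta$. We use three classical facts.

- **(F1)** The common zero set in $\mathbb R^k$ of polynomials of degree at most $E$ in $x_1,\dots,x_k,e^{x_1},\dots,e^{x_k}$ has at most $\exp O(k^2+k\log E)$ connected components (Khovanskii, 1991).
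- **(F2)** A complex polynomial $T$ of degree at most $k$ satisfies $\sup_{\mathbb D(0,1)}|T|\le3^k\sup_{[-1,1]}|T|$. On any real interval, $\sup|T|$ is at most $(k+1)^2$ times the mean of $|T|$. These are the Bernstein and Nikolskii inequalities.
- **(F3)** A nonzero algebraic integer of degree at most $b$, all of whose conjugates have modulus at most $1+(30b^2\log 6b)^{-1}$, is a root of unity (Blanksby & Montgomery, 1971). Its order is then at most $2b^2$.

### 2.3 Periods and the Hodge Norm

Let $U=\mathbb C\setminus\Sigma$ with $2\le|\Sigma|<\infty$, and put $\mathrm d_\Sigma(t)=\mathrm{dist}(t,\Sigma)$. Let $\rho(t)|dt|$ be the hyperbolic metric of curvature $-1$ on $U$. Then $\rho\le2/\mathrm d_\Sigma$, and the Laplacian of $\log\rho$ is $\rho^2$. By the Schwarz lemma and Koebe distortion, $\log\rho$ varies by at most $C$ on $\mathbb D(t,\mathrm d_\Sigma(t)/2)$.

Let $(X_t)_{t\in U}$ be an algebraic family of smooth hypersurfaces of degree $E$ in $\mathbb P^{\nu+1}$. Their primitive middle cohomology forms a flat bundle $(\mathcal V,\nabla)$ of rank $b\le E^{\nu+1}$, whose monodromy preserves a lattice. It carries the *Hodge norm* $\|\cdot\|$, which on holomorphic $\nu$-forms is a fixed multiple of the $L^2$ norm. A *period* of a section $\omega$ is a local function obtained by applying a flat linear functional to $\omega$.

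**Theorem 2.3 (Basic estimate; Simpson, 1990; Sabbah & Schnell, 2022, §16).**

1. Every nonzero flat local section $s$ satisfies $|\mathrm{grad}\log\|s\||\le Cb^2\rho$.
2. For every holomorphic section $s\not\equiv0$ of $\bigwedge^k\mathcal V$, the function $\log\|s\|+Cb^4\log\rho$ is subharmonic.

The cited estimate bounds the Higgs field by $\|\vartheta\|\le Cb^{3/2}\rho$. It is Ahlfors' lemma applied to a local differential inequality, so it holds on every hyperbolic domain. Part 1 follows because $\nabla$ differs from a metric connection by $\vartheta+\vartheta^*$. Part 2 follows because the Chern curvature of $\mathcal V$ is $-2[\vartheta,\vartheta^*]$.

## 3 Problem Settings

Let $\mathcal X$ be the instance space, $\mathcal A\subseteq\mathbb R^p$ the hyperparameter space and $\Theta\subseteq\mathbb R^d$ the model space. Neither $\mathcal A$ nor $\Theta$ has to be bounded. The training objective $f$ takes values in $\mathbb R\cup\{+\infty\}$, and the validation objective $g$ takes values in $[-H,H]$. An inverse temperature is simply a coordinate of $\alpha$.

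**Objectives.** We study the classes $\mathcal L^{\rm tr}$ and $\mathcal L^{\rm val}$ formed by the losses

$$
\ell^{\rm tr}_\alpha(x)=-\log Z_x(\alpha),\qquad \ell^{\rm val}_\alpha(x)=\mathbb E_{\theta\sim\pi_{x,\alpha}}\,g(x,\alpha,\theta),\qquad\alpha\in\mathcal A.
$$

**Assumption 3.1 (Structural assumption).** For every $x$, the sets

$$
\{(\alpha,\theta,u):\theta\in\Theta,\ f(x,\alpha,\theta)<u\}\quad\text{and}\quad\{(\alpha,\theta,u):\theta\in\Theta,\ u<g(x,\alpha,\theta)\}
$$

agree over $\mathcal A$ with sets of complexity $(M,\Delta)$. Moreover, $0<Z_x(\alpha)<\infty$ for all $\alpha\in\mathcal A$.

We write

$$
\Lambda=p^2d^2+pd^2\log(dM\Delta).
$$

**Remark 3.2.** Piecewise polynomial objectives on a box have this structure, with $M$ the total number of boundaries and pieces plus $2d$. By quantifier elimination (Basu, Pollack & Roy, 2006), so do objectives defined with a fixed number of quantifier blocks, and $\log(M\Delta)$ remains polynomial in the size of the formula. This includes the group lasso prior. It also includes the uniform distribution on the approximate minimizers of a structured objective, when that set has finite positive volume.

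## 4 A General Learning-theoretic Complexity Framework for Integrals

**Definition 4.1 (Structured integral).** A *structured integral* of complexity $(n,M,\Delta)$ is a function

$$
Z(\alpha)=\int_{\mathbb R^n}\mathbb 1[(\alpha,y)\in S]\,e^{-y_1}\,dy,
$$

where $S\subseteq\mathbb R^p\times\mathbb R^n$ has complexity $(M,\Delta)$.

Translating $y_1$ shows that positive multiples of $Z$ have the same complexity. Taking a product with $[0,1]$ increases $n$ and $M$ by one. Positive constants and volumes of semi-algebraic families are special cases.

**Theorem 4.2 (Sign patterns of integrals).** Let $Z_i,Z_i'$, $1\le i\le N$, be structured integrals of complexity $(n,M,\Delta)$, and let $0<\gamma\le1$. Call $\sigma\in\{\pm1\}^N$ *robust* if there is an $\alpha\in\mathbb R^p$ at which all the integrals are finite and

$$
Z_i>(1+\gamma)Z_i'\ \text{ when }\sigma_i=1,\qquad Z_i'>(1+\gamma)Z_i\ \text{ when }\sigma_i=-1.
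$$

The number of robust patterns is at most

$$
\exp O\big(p^2n^2+pn^2\log(nM\Delta)+pn\log(2N/\gamma)\big).
$$

In particular, if all $2^N$ patterns are robust, then $N=O\big(p^2n^2+pn^2\log(nM\Delta)+pn\log(2/\gamma)\big)$.

The proof uses a simple model of computation.

**Definition 4.3 (Root program).** A *root program* of length $L$ and degree $E$ is a list of continuous functions $z_1,\dots,z_L:\mathbb R^p\to\mathbb R$. Each $z_j$ satisfies one of the following identities:

- $z_j=e^{z_i}$ or $e^{z_j}=z_i$, for some $i<j$;
- $G_j(\alpha,z_1,\dots,z_j)=0$, where $G_j$ is a polynomial of degree at most $E$ that is monic in $z_j$.

The program computes $z_L$.

Evaluating a polynomial is one step. So is taking $\min(a,a')$ or $\max(a,a')$, since these are continuous roots of $(z-a)(z-a')$.

**Proposition 4.4 (Counting).** Any $T$ functions computed by root programs of length $L$ and degree $E$ realize at most $\exp O(p\log 2T+p^2L^2+pL\log E)$ sign vectors on $\mathbb R^p$.

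**Proposition 4.5 (Sampling).** Let $Z$ be a structured integral of complexity $(n,M,\Delta)$ that is finite on a finite set $\mathcal A_0$, and let $0<\eta<1$. One can find $\tilde Z\ge0$ arbitrarily close to $Z$ on $\mathcal A_0$, and random functions $Y_1,\dots,Y_T:\mathbb R^p\to[0,\infty)$, with the following properties.

1. $\log T=O\big(n^2\log(nM\Delta)+n\log(1/\eta)\big)$.
2. $\mathbb E\,\big|\sum_jY_j(\alpha)-\tilde Z(\alpha)\big|\le5n\eta\,\tilde Z(\alpha)$ for every $\alpha\in\mathcal A_0$.
3. Whether $Y_j>0$ is determined by the signs of $2M+3$ functions computed by root programs of length $O(n)$ and degree $(nM\Delta)^{O(n)}$. Two of them, $R_j$ and $Q_j$, satisfy $Q_j>0$ and $Y_j^2=R_j/Q_j$ wherever $Y_j>0$.

Proposition 4.4 is proved in Appendix A, and Proposition 4.5 in Appendices B–E.

*Proof of Theorem 4.2.* Let $\mathcal A_0$ contain one witness for each robust pattern. Apply Proposition 4.5 to all $2N$ integrals with $\eta=\gamma/(200nN)$. The defining inequalities are strict, so we may replace each integral by its approximation $\tilde Z$.

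Let $\hat Z_i,\hat Z_i'$ be the random sums. Call $\alpha$ *accurate* if all of them have relative error at most $\gamma/10$ at $\alpha$. By Markov's inequality and a union bound, each $\alpha\in\mathcal A_0$ is accurate with probability at least $1/2$. Fix an outcome for which at least half of $\mathcal A_0$ is accurate.

Put $k_0=\lceil100T/\gamma\rceil$. Record the signs of all functions in part 3 of the proposition. For each $i$, each ordered pair of terms $Y_j,Y_{j'}$ occurring in $\hat Z_i$ or $\hat Z'_i$, and each $0\le k\le k_0$, also record the sign of

$$
R_jQ_{j'}-(k/k_0)^2R_{j'}Q_j.
$$

For each $i$, these signs identify a largest term $Y^*$ and determine every ratio $Y_j/Y^*$ to within $1/k_0$. They therefore determine $(\hat Z_i-\hat Z_i')/Y^*$ to within $\gamma/50$.

At an accurate witness with $\sigma_i=1$, we have $\tilde Z_i'\le(1-\gamma/2)\tilde Z_i$. Hence $\hat Z_i-\hat Z_i'\ge0.3\gamma\tilde Z_i$ and $0<Y^*\le1.1\tilde Z_i$, so the quotient is at least $\gamma/4$. When $\sigma_i=-1$, it is at most $-\gamma/4$.

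Distinct accurate witnesses thus have distinct sign vectors, and Proposition 4.4 gives the bound. The last assertion follows by solving for $N$, using $pn\log(pn)\le p^2n^2$. ∎

## 5 Data-driven Tuning via Training Objective

**Theorem 5.1 (Marginal likelihood).** Under Assumption 3.1, for $0<\gamma\le1$,

$$
\mathrm{fat}_\gamma(\mathcal L^{\rm tr})=O\big(\Lambda+pd\log(2/\gamma)\big).
$$

If these losses lie in $[-H,H]$ with $H\ge1$, then $O\big(H^2(\Lambda+\log(1/\delta))/\epsilon^2\big)$ instances suffice for ERM.

*Proof.* Since $e^{-f}=\int_{u>f}e^{-u}du$, the function $Z_x$ is a structured integral with $n=d+1$. Suppose $x_1,\dots,x_N$ are $\gamma$-shattered with thresholds $t_i$. Because $e^\gamma>1+\gamma$, all patterns of the pairs $(e^{-t_i},Z_{x_i})$ are robust. Apply Theorems 4.2 and 2.2. ∎

## 6 Data-driven Tuning via Validation Objective

### 6.1 Upper bound

**Theorem 6.1 (Posterior validation loss).** Under Assumption 3.1, for $0<\gamma\le1$,

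$$
\mathrm{fat}_{\gamma H}(\mathcal L^{\rm val})=O\big(\Lambda+pd\log(2/\gamma)\big).
$$

For every distribution on $\mathcal X$, ERM has excess risk at most $\epsilon$ with probability at least $1-\delta$ given

$$
O\left(\frac{H^2}{\epsilon^2}\Big(p^2d^2+pd^2\log(dM\Delta)+\log\frac1\delta\Big)\right)\ \text{instances.}
$$

*Proof.* Put $\bar g=(g+H)/2H\in[0,1]$ and

$$
Z^g_x(\alpha)=\int\mathbb 1[\theta\in\Theta,\ f<u,\ 0<u'<\bar g]\,e^{-u}\,du\,du'\,d\theta.
$$

This is a structured integral with $n=d+2$, and $Z_x^g/Z_x$ is the posterior mean of $\bar g$.

A $\gamma H$-shattered set is $\gamma/2$-shattered by these ratios, necessarily with thresholds $t_i\in(0,1)$. If $Z^g/Z\ge t_i+\gamma/2$, then $Z^g>(1+\gamma/2)t_iZ$. If $Z^g/Z\le t_i-\gamma/2$, then $t_iZ>(1+\gamma/2)Z^g$. All patterns of the pairs $(Z^g_{x_i},t_iZ_{x_i})$ are therefore robust with margin $\gamma/2$. Apply Theorems 4.2 and 2.2. ∎

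### 6.2 Lower bound

The next construction uses bit extraction, as does the lower bound of Le et al. (2026).

**Theorem 6.2.** For all $p,d\ge1$ and $\Delta\ge4$, there is a problem satisfying Assumption 3.1, with $H=1$, $M=O(d)$ and polynomial $f$, such that $\mathrm{fat}_{1/2}(\mathcal L^{\rm val})\ge pd\lfloor\log_2(\Delta/2)\rfloor$.

*Proof.* Let $B=\lfloor\log_2(\Delta/2)\rfloor$, $\mathcal A=[-1,1]^p$, $\Theta=[-1,1]^d$ and $T(u)=2u^2-1$. For the instance $(j,i,k)$, with $j\le p$, $i\le d$ and $0\le k<B$, set

$$
f=\beta\Big[(\theta_1-\alpha_j)^2+\sum_{l<d}\big(\theta_{l+1}-T^{\circ B}(\theta_l)\big)^2\Big],\qquad g=\operatorname{sign}T^{\circ k}(\theta_i).
$$

At the unique minimizer of $f$, the value of $g$ is the sign of $T^{\circ(B(i-1)+k)}(\alpha_j)$.

The map $T$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence $\alpha_j$ can give these $dB$ iterates any prescribed nonzero signs. Fix one $\alpha$ for each of the $2^{pdB}$ patterns. As $\beta\to\infty$, the finitely many posteriors concentrate at their minimizers, and the losses tend to the prescribed signs. A large fixed $\beta$ proves the claim. ∎

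### 6.3 Handling zero temperature

**Corollary 6.3.** The bounds of Theorem 6.1 also hold for the following losses.

1. The limit as $\beta\to\infty$, when it exists, of the validation losses for the objectives $\beta f$, assumed to satisfy Assumption 3.1.
2. The bi-level loss $\min\{g:\theta\in\arg\min f\}$, when $\Theta$ is a compact box and $f,g$ are continuous and piecewise polynomial, with $M$ as in Remark 3.2.

*Proof.* Shattering involves finitely many pairs $(x,\alpha)$. It suffices to approximate the loss on these pairs to within $\gamma H/2$ by a class covered by Theorem 6.1. For part 1, take $\beta$ large.

For part 2, use the training objective $\lambda(g+\beta f)$, which has complexity $(O(M^2),\Delta)$. At any minimizer of $g+\beta f$, the value of $g$ is at most the bi-level loss, and $f\le\min f+2H/\beta$. By compactness, these values of $g$ converge to the bi-level loss as $\beta\to\infty$. Fix a large $\beta$. Then take $\lambda$ so large that the posteriors concentrate near those minimizers. ∎

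## 7 Applications in Learning Problems

Consider a ReLU network with scalar output, depth $L$ and $d$ parameters, partitioned into groups $\theta^{(2)},\dots,\theta^{(p)}$. An instance contains at most $s$ training and validation examples. Let

$$
f=\alpha_1\sum_{\text{training }(a,b)}\varphi(\mathrm{net}_\theta(a),b)+\sum_{j=2}^p\alpha_j\|\theta^{(j)}\|^2,\qquad\alpha\in(0,\infty)^p,\quad\Theta=\mathbb R^d.
$$

Let $g$ be the validation error rate, or the mean of the squared validation errors, each clipped to $[0,1]$.

**Theorem 7.1 (Bayesian ReLU networks).** Let $\varphi$ be the squared loss, or the logistic loss with $\alpha_1\le1$. Then $O\big((pd^3L\log(2sd)+\log(1/\delta))/\epsilon^2\big)$ instances suffice for ERM over $\mathcal L^{\rm val}$.

*Proof.* We count pieces layer by layer, following Bartlett et al. (2019). Once the activation signs of earlier layers are fixed, the next layer gives at most $sd$ polynomials of degree $O(L)$ in $\theta$. By Warren's bound, they have at most $(CsdL)^d$ sign vectors. Treat the thresholds defining $g$ as one more layer. For the squared loss, this gives $\Delta=O(L)$ and $\log M=O(dL\log(2sd))$, so Theorem 6.1 applies.

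The function $\log(1+e^u)$ is within $\gamma/(20s)$, on all of $\mathbb R$, of a piecewise linear function with $O(s^2/\gamma^2)$ pieces. Substituting this function changes the posterior density by a factor between $e^{-\gamma/10}$ and $e^{\gamma/10}$. The loss therefore changes by at most $\gamma/2$. The same count gives $\mathrm{fat}_\gamma=O(pd^3L\log(2sd/\gamma))$, and Theorem 2.2 finishes the proof. ∎

## 8 Conclusion and Future Works

Integration over a structured model, like minimization, has polynomial statistical cost. The guarantee depends only on the dimensions and on the number and degrees of the defining polynomials.

Three questions remain open. The upper and lower bounds differ by a polynomial factor. We bound the fat-shattering dimension, which suffices for learning, but not the pseudo-dimension. Finally, sigmoid activations at unbounded scales lie outside the algebraic setting of our proof.

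## Appendix A. Proof of Proposition 4.4

**Level sets.** Concatenate at most $p+1$ of the programs, and let $z(\alpha)$ list all their values. For a choice of multiplicities $1\le\mu_j\le E$, let $V_\mu$ be the set of points $(\alpha,z)$ that satisfy the exponential identities and, at each polynomial step,

$$
G_j=\partial_{z_j}G_j=\dots=\partial_{z_j}^{\mu_j-1}G_j=0\ne\partial_{z_j}^{\mu_j}G_j.
$$

These sets cover the graph of $z(\cdot)$. The part of the graph in $V_\mu$ is relatively closed.

It is also relatively open. Let $(\alpha',z')\in V_\mu$ be close to a graph point $(\alpha,z(\alpha))\in V_\mu$, and suppose inductively that $z'_{<j}=z_{<j}(\alpha')$. At an exponential step, $z_j'=z_j(\alpha')$ is immediate. At a polynomial step, Rouché's theorem shows that $G_j(\alpha',z'_{<j},\cdot)$ has exactly $\mu_j$ roots near $z_j(\alpha)$, counted with multiplicity. The root $z_j'$ accounts for all of them. By continuity, $z_j(\alpha')$ is one of them, so $z_j'=z_j(\alpha')$.

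Encode each condition $P\ne0$ as $Pu=1$ with a new variable $u$, apply (F1), and sum over $\mu$. Every common level set of at most $p$ outputs then has at most

$$
B_0=\exp O(p^2L^2+pL\log E)
$$

components. Also, the implicit function theorem for the equations $\partial_{z_j}^{\mu_j-1}G_j=0$ places each $V_\mu$ inside a smooth $p$-dimensional manifold. Hence any $p+1$ outputs have joint image of measure zero.

**Sign vectors.** Let $F_1,\dots,F_T$ be the outputs, and choose a witness for each sign vector. Replace $F_i$ by $F_i-c_i$ and $F_i+c_i'$, with $c_i,c_i'>0$ small and generic. Call the new functions $\Phi_1,\dots,\Phi_{2T}$. The witnesses have distinct sign vectors with no zero entries, and no $p+1$ of the $\Phi_i$ vanish together.

For such a vector $\sigma$, put $K_\sigma=\{\sigma_i\Phi_i\ge0\text{ for all }i\}$. Choose a maximal set $I$ such that $K_\sigma$ meets $N_I=\{\Phi_i=0,\ i\in I\}$. Then $|I|\le p$. No other $\Phi_i$ vanishes on $K_\sigma\cap N_I$, so this intersection is open and closed in $N_I$ and contains a component of it.

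The set $I$, that component and $\sigma|_I$ determine $\sigma$. There are at most $(2T+1)^p\,B_0\,2^p$ such choices. ∎

## Appendix B. Marginals as Periods

Let $D$ be the least odd integer with $D\ge(2M+1)\Delta+n$, and put $A=(2D)^n$. From now on, $\mathsf P$ denotes $(A/\eta)^C$ for an absolute constant $C$ that may change between occurrences. In particular, $\mathsf P$ never depends on the coefficients of any polynomial.

### B.1 Smoothing

**Lemma B.1.** On $\mathcal A_0$, the function $Z$ can be approximated arbitrarily well by $\tilde Z(\alpha)=\int w(\alpha,y)\,dy$, where

$$
w=\mathbb 1[(\alpha,y)\in\tilde S,\ Q>0]\,\frac{|F|}{\sqrt Q}\,e^{-y_1},\qquad Q=F^2-\varepsilon\Big(1+\sum_{i=1}^ny_i^{2D}\Big),\qquad\varepsilon>0.
$$

Here $\tilde S$ is defined by the signs of $2M+1$ polynomials of degree at most $\Delta$, and $F$ is their product.

*Proof.* First intersect $S$ with a large ball in $y$. Next, treat the sign of each original polynomial $P$ as zero whenever $|P|\le c$. The resulting set $\tilde S$ is defined by the ball and the polynomials $P\pm c$. Its indicator converges pointwise as $c\downarrow0$, so dominated convergence applies. Excluding finitely many values of $c$ ensures that $F(\alpha,\cdot)\not\equiv0$ for all $\alpha\in\mathcal A_0$.

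Let $\psi=F^2/(1+\sum y_i^{2D})$, which is positive almost everywhere. The remaining factor is

$$
w_\varepsilon=\mathbb 1[\varepsilon<\psi]\,(1-\varepsilon/\psi)^{-1/2}.
$$

Its mean over $\varepsilon\in(0,\varepsilon_0)$ is at most $2$, by direct integration. Thus the mean of $|w_\varepsilon-1|$ is at most $3$, and it tends to $0$ almost everywhere as $\varepsilon_0\downarrow0$. Integrate over the ball against $e^{-y_1}$ and sum over $\mathcal A_0$. By dominated convergence, some $\varepsilon$ makes the total error as small as desired. ∎

### B.2 Critical values

Fix a level $1\le k\le n$. Write $\zeta=(\alpha,y_{<k})$, $t=y_k$ and $z=y_{>k}\in\mathbb R^\nu$, where $\nu=n-k$. For fixed $\zeta$, define

$$
v(t)=\int\mathbb 1[(\zeta,t,z)\in\tilde S,\ Q>0]\,\frac{|F|}{\sqrt Q}\,dz.
$$

**Lemma B.2.** The ideal $(Q,\partial_{z_1}Q,\dots,\partial_{z_\nu}Q)$ contains a real polynomial $\chi(\zeta,t)$ that is monic of degree $m=2D(2D-1)^\nu\le A$ in $t$ and has total degree $m$.

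*Proof.* Up to constant factors, $Q-\frac1{2D}\sum z_i\partial_{z_i}Q$ and $\partial_{z_i}Q$ have leading terms $t^{2D}$ and $z_i^{2D-1}$. Their other terms have smaller degree in $(t,z)$ and no larger total degree.

Let $e$ range over the $m$ monomials in $(t,z)$ divisible by none of these leading terms. Reduction modulo the ideal gives

$$
te\equiv\sum_{e'}c_{ee'}(\zeta)\,e',\qquad\deg c_{ee'}\le1+\deg e-\deg e'.
$$

Then $\chi=\det(tI-c)$ has the stated degrees. Multiplying these relations by the adjugate matrix and taking $e=1$ shows that $\chi$ lies in the ideal. ∎

Let $c_1,\dots,c_m$ be the complex roots of $\chi(\zeta,\cdot)$, and let $\Sigma$ be their set. List their real parts as $a_1\le\dots\le a_m$. For real $t$, put

$$
\mathrm d_a(t)=\min_i|t-a_i|\le\mathrm d_\Sigma(t).
$$

The real set $\{Q\ge0\}$ is compact in $(t,z)$. At a point where $t$ is extremal on it, $Q$ and all $\partial_{z_i}Q$ vanish. So $v=0$ outside $[a_1,a_m]$. In the estimates below we assume $\int v>0$, which forces $|\Sigma|\ge2$.

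### B.3 The family of hypersurfaces

Let $X_t\subset\mathbb P^{\nu+1}$ be the closure of $\{(z,\xi):\xi^{2D}=Q(\zeta,t,z)\}$. It is always smooth at infinity, because its top-degree part is $\xi^{2D}+\varepsilon\sum z_i^{2D}$. By Lemma B.2, it is smooth everywhere when $t\in U=\mathbb C\setminus\Sigma$. For $\nu=0$, it is a finite set. Put

$$
\omega_t=F\,\xi^{D-1}\cdot\frac{dz_1\wedge\dots\wedge dz_\nu}{\xi^{2D-1}}.
$$

The last factor is a Poincaré residue, so it is regular and nowhere zero on the affine part. Since $\deg(F\xi^{D-1})\le2D-\nu-2$, the form $\omega_t$ is holomorphic on $X_t$. It defines a holomorphic section $\omega$ of $\mathcal V$.

**Lemma B.3.** On each interval of $\mathbb R\setminus\Sigma$, the function $v$ is a period of $\omega$. Moreover, on $U$,

$$
\|\omega_t\|\le C_0\Psi(t),\qquad\Psi(t)=\frac{(1+|t|)^m}{|\chi(\zeta,t)|}.
$$

Here and below, $C_0$ may depend on everything except $t$.

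*Proof.* Over such an interval, the real points of $X_t$ form a proper smooth family, which is locally trivial. Since $F\neq0$ wherever $Q\ge0$, the real points above $\tilde S$ form a union $\Gamma_t$ of components. Orient $\Gamma_t$ by $\operatorname{sign}(F)\,dz/\xi^{2D-1}$. Its homology class is flat. Because $D$ is odd, $\int_{\Gamma_t}\omega_t=2v(t)$.

Up to a constant factor, $\|\omega_t\|^2=\int_{\mathbb C^\nu}|F|^2/|Q|$. Suppose first that $t$ is bounded. A neighborhood of the hyperplane at infinity contributes a bounded amount, because the family is smooth there. On the remaining bounded region, Lemma B.2 gives

$$
|\chi|^2\le C_0\Big(|Q|^2+\sum_i|\partial_{z_i}Q|^2\Big).
$$

The integral of $|\partial_{z_i}Q|^2/|Q|$ over this region is bounded, by the substitution $z_i\mapsto Q$, which is at most $2D$-to-one. Hence $\|\omega_t\|\le C_0/|\chi|$.

As $t\to\infty$, rescale $(z,\xi)$ by $t$. The hypersurfaces converge to a smooth Fermat hypersurface. The coefficients of $\omega_t$ stay bounded, because $\deg F\le D-\nu$. So $\|\omega_t\|$ is bounded near infinity. ∎

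## Appendix C. A Doubling Inequality for Periods

**Lemma C.1.** If $\varphi$ is a period of $\omega$ near $t_0\in U$ and $r\le\mathrm d_\Sigma(t_0)/100$, then

$$
\sup_{\mathbb D(t_0,5r)}|\varphi|\le e^{\mathsf P}\sup_{\mathbb D(t_0,r)}|\varphi|. \tag{2}
$$

*Proof.* **Step 1: subharmonic functions on the whole plane.** Let

$$
W_j=\omega\wedge\nabla\omega\wedge\dots\wedge\nabla^{j-1}\omega,
$$

and let $q\le b\le A$ be the largest index with $W_q\not\equiv0$.

On $\mathbb D(t,\mathrm d_\Sigma(t)/2)$, Theorem 2.3(1) shows that the Hodge norm is within a factor $e^{\mathsf P}$ of a constant Hermitian norm $|\cdot|$ in a flat frame. On this disc, $\Psi\le C_0\Psi(t)$. We also have $1\le C_0\Psi$ and $1/\mathrm d_\Sigma\le C_0\Psi$.

Cauchy's estimate and Lemma B.3 therefore give $\|\nabla^i\omega\|\le C_0\Psi^{i+1}$ for $i<b$. It follows that $\|W_j\|\le C_0\Psi^{b^2}$. Also $\rho\le C_0\Psi$.

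With $\kappa=Cb^4$ from Theorem 2.3(2), the function

$$
u_j=\log\|W_j\|+\kappa\log\rho+(\kappa+b^2)\log|\chi|
$$

is subharmonic on $U$ and at most $\mathsf P\log(1+|t|)+C_0$. It thus extends subharmonically to $\mathbb C$. Its maximum $u_j^*(R)$ on $\{|t-t_0|\le R\}$ is convex in $\log R$, so the slope is at most $\mathsf P$ at *every* radius. The constant $C_0$ has now disappeared.

**Step 2: a common base point.** By the Poisson inequality, the mean of $u_j^*(r/2)-u_j$ on the circle $|t-t_0|=r/2$ is at most

$$
3\big(u_j^*(r/2)-u_j^*(r/4)\big)\le\mathsf P.
$$

Summing over $j$, we find a point $t_1$ on that circle with $u_j(t_1)\ge u_j^*(50r)-\mathsf P$ for all $j\le q$.

On $\mathbb D(t_0,50r)$, both $\log\rho$ and $\log|\chi|$ vary by at most $\mathsf P$. Rescale $\mathbb D(t_1,48r)$ to the unit disc. In a flat frame we obtain

$$
\sup_{\mathbb D(0,1)}|W_j|\le e^B|W_j(0)|\quad(j\le q),\qquad B=\mathsf P.
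$$

It suffices to bound $\varphi$ on $\mathbb D(0,1/8)$ by $e^{\mathsf P}$ times $\varphi_*=\sup_{\mathbb D(0,1/96)}|\varphi|$.

**Step 3: scalar Wronskians.** The values of $\omega$ span a $q$-dimensional space. Apply Gram–Schmidt to $\omega(0),\dots,\omega^{(q-1)}(0)$, and let $f_1,\dots,f_q$ be the coordinates of $\omega$ in the resulting basis.

The Wronskian $w_j=\mathrm{Wr}(f_1,\dots,f_j)$ satisfies $|w_j|\le|W_j|$, with equality at $0$. Rescale the $f_j$ so that $w_j(0)=1$, and put $w_0=1$. Then $|w_j|\le e^B$.

Define $g_j=\mathrm{Wr}(f_1,\dots,f_j,\varphi)/w_{j+1}$ for $0\le j<q$. Since $\varphi$ lies in the span of the $f_j$, the function $g_{q-1}$ is constant. Jacobi's identity for Wronskians gives

$$
\varphi=w_1g_0,\qquad g_{j-1}'=\frac{w_{j-1}w_{j+1}}{w_j^2}\,g_j. \tag{3}
$$

On $\mathbb D(0,e^{-B}/100)$, the Schwarz lemma gives $|w_j-1|\le1/2$. Using (3) and Cauchy's estimate on $q$ nested discs, we get $|g_j(0)|\le e^{\mathsf P}\varphi_*$.

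**Step 4: a path avoiding the zeros.** By Jensen's formula, $\Omega=\prod_jw_j$ has fewer than $J=\lceil qB/\log2\rceil+1$ zeros $\tau_i$ in $|t|\le1/2$. Write

$$
\Omega=\tilde\Omega\prod_i(1-t/\tau_i).
$$

The maximum principle gives $|\tilde\Omega|\le e^{qB}$. Since $\tilde\Omega(0)=1$, Harnack's inequality gives $|\tilde\Omega|\ge e^{-2qB}$ on $|t|\le1/4$.

Choose a circle about $0$ whose radius lies in $[1/8,1/4]$ and differs from every $|\tau_i|$ by at least $1/(16J)$. Join it to $0$ along a ray at angle at least $\pi/J$ from every $\tau_i$. On this circle and segment, $|1-t/\tau_i|\ge1/(8J)$. Hence $|w_j|\ge e^{-\mathsf P}$ there for all $j$.

Integrate (3) along these paths, from $j=q-1$ down to $j=1$. This gives $|\varphi|\le e^{\mathsf P}\varphi_*$ on the circle. The maximum principle finishes the proof. ∎

**Lemma C.2.** Suppose a holomorphic function $\varphi$ satisfies (2) with $t_0$ real. Let $\bar\varphi$ be the mean of $|\varphi|$ on $I=[t_0-r,t_0+r]$. Then

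$$
\sup_I|\varphi|\le\mathsf P\,\bar\varphi,\qquad\sup_{\mathbb D(t_0,5r)}|\varphi|\le e^{\mathsf P}\bar\varphi.
$$

*Proof.* Normalize so that $t_0=0$, $r=1$ and $\sup_{\mathbb D(0,1)}|\varphi|=1$. The Taylor polynomial $T$ of degree $j$ has error at most $e^{\mathsf P}5^{-j}$ on the unit disc. Choose $j\le\mathsf P$ so that this error is at most $3^{-j}/(8(j+1)^2)$.

By (F2), $\sup_I|T|\ge3^{-j}/2$, and the error is at most a quarter of the mean of $|T|$ on $I$. Therefore

$$
3^{-j}/2\le\sup_I|T|\le\tfrac43(j+1)^2\bar\varphi,\qquad\sup_I|\varphi|\le2\sup_I|T|.
$$

Together with (2), these give both claims. ∎

## Appendix D. Sampling One Coordinate

Put $h(t)=e^{-t}v(t)$ if $k=1$, and $h=v$ if $k>1$. Let $\mathcal M=\int h$. The construction uses a cutoff $\tau>0$ and two numbers $G,L_0$ that depend only on $A$ and $\eta$. We take $G=\infty$ when $k>1$.

### D.1 The charts

For each $i<m$, put $\varrho=\min\{(a_{i+1}-a_i)/2,\,G\}$. Consider both choices $(a,\sigma)=(a_i,1)$ and $(a,\sigma)=(a_{i+1},-1)$.

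List the distances $|c_j-a|$ as $r_1\le\dots\le r_m$, with $r_0=0$ and $r_{m+1}=\infty$. Define

$$
s_j=\log\max\{\min(r_j,\varrho),\tau\}.
$$

Cut each $[s_j,s_{j+1}]$ into a middle piece and two end pieces of length $\min\{L_0,(s_{j+1}-s_j)/2\}$. Each piece $[s',s'']$ gives a *chart*

$$
t(u)=a+\sigma e^{s'+u(s''-s')},\qquad\mathrm{Jac}(u)=(s''-s')\,e^{s'+u(s''-s')},\qquad0\le u\le1.
$$

There are at most $K=6A^2$ charts. Degenerate charts have zero Jacobian. The others have disjoint interiors and cover

$$
\{t\in[a_1,a_m]:\tau\le\mathrm d_a(t)\le G\}
$$

up to finitely many points. If $s_j<s_{j+1}$, the annulus $e^{s_j}<|t-a|<e^{s_{j+1}}$ contains no point of $\Sigma$.

For fixed $u$, both $t(u)$ and $\mathrm{Jac}(u)$ are computed from $\zeta$ by root programs of length $O(1)$ and degree at most $2A^2$. Indeed, the sorted quantities $a_i$ and $r_j$ are continuous in $\zeta$ because $\chi$ is monic. They are roots of the monic polynomials

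$$
\prod_{l,l'}\Big(X-\frac{c_l+c_{l'}}2\Big)\qquad\text{and}\qquad\prod_{l,l'}\big(X^2-(c_l-a)(c_{l'}-a)\big),
$$

respectively. These products are symmetric in the $c_l$. Since $\chi$ has total degree $m$, they are polynomials in $(\zeta,a,X)$ of degree at most $2m^2$.

### D.2 The charts capture the mass

**Lemma D.1.** One can choose $G$, $L_0$ and $B_1\le\mathsf P$ so that the following holds for all $\zeta$ and $\tau$ with $0<\mathcal M<\infty$. Call $t$ *good* if it lies in the interior of a chart and $h(t)\,\mathrm{Jac}\le B_1\mathcal M$ there. Then

$$
\int_{t\text{ not good}}h\le\eta\mathcal M+\int_{\mathrm d_a(t)<\tau}h.
$$

*Proof.* **Step 1: points far from every $a_i$.** This step is needed only for $k=1$. Write $\mathrm d_a(t)=200r$. Apply Lemmas C.1 and C.2 to $v$ with center $t-4r$. They bound $v(t)$ by $e^{\mathsf P}$ times the mean of $v$ on $[t-5r,t-3r]$. Hence

$$
h(t)\le e^{\mathsf P-3r}\mathcal M/(2r).
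$$

The function $\mathrm d_a$ has at most $2m$ linear pieces, each of slope $\pm1$. So for a suitable $G\le\mathsf P$, the set $\{\mathrm d_a>G\}$ has mass at most $\eta\mathcal M/2$.

On a disc of radius at most $G$, the modulus of $e^{-t}$ varies by a factor of at most $e^{\mathsf P}$. Thus, for every $k$, inequality (2) holds for all analytic continuations of $h$ whenever $r\le\min\{G,\mathrm d_\Sigma(t_0)\}/100$.

**Step 2: end pieces.** Fix an interval $[s_j,s_{j+1}]$ of length $L>0$, and put

$$
\phi(s)=e^sh(a+\sigma e^s).
$$

Then $\int\phi\le\mathcal M$. On a piece $I$, we have $h\cdot\mathrm{Jac}=|I|\,\phi$. Lemma C.2 with $r=e^s/100$ gives $\phi\le\mathsf P\mathcal M$. Hence all interior points of end pieces are good, provided $B_1\ge\mathsf PL_0$.

It remains to treat the middle piece $I$ when $L>2L_0$.

**Step 3: continuation and monodromy.** The function $\phi$ extends holomorphically to the strip $s_j<\operatorname{Re}s<s_{j+1}$. Let $s_j+1\le x\le s_{j+1}-1$. The circle $|t-a|=e^x$ is at distance at least $e^x/2$ from $\Sigma$.

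Apply Lemma C.2 at $a+\sigma e^x$ with $r=e^x/200$. Then apply (2) along a chain of $O(b)$ discs of this radius that winds $b$ times around the circle. This gives

$$
|\phi(x+iy)|\le e^{\mathsf P}\mathcal M\qquad(0\le y\le2\pi b). \tag{4}
$$

The core circle of the annulus has hyperbolic length at most $2\pi^2/L$ in $U$. By Theorem 2.3(1), the eigenvalues of its monodromy have modulus at most $e^{Cb^2/L}$. They are nonzero algebraic integers, and their conjugates are also eigenvalues.

Once $L_0$ exceeds a suitable $\mathsf P$, fact (F3) shows that each eigenvalue is $e^{2\pi i\beta}$, where $\beta\in[0,1)$ is rational with denominator at most $2b^2$. This is a quantitative form of Borel's proof of the monodromy theorem.

**Step 4: expansion in the annulus.** By Cayley–Hamilton, the sequence $l\mapsto\phi(s+2\pi il)$ satisfies the linear recurrence given by the characteristic polynomial of the monodromy. Solving it gives a unique representation

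$$
\phi(s)=\sum_{\beta,q}(s-x)^q\,e^{\beta(s-x)}\,g_{\beta,q}(s).
$$

Here $q$ is less than the multiplicity of $e^{2\pi i\beta}$, and each $g_{\beta,q}$ is holomorphic and $2\pi i$-periodic.

For $s\in x+i[0,2\pi]$, evaluate this identity at $s+2\pi il$ with $0\le l<b$. The result is a confluent Vandermonde system with entries of modulus at most $e^{\mathsf P}$. Distinct eigenvalues are at least $b^{-4}$ apart, so its determinant has modulus at least $e^{-\mathsf P}$. Cramer's rule and (4) give $|g_{\beta,q}|\le e^{\mathsf P}\mathcal M$ on the line $\operatorname{Re}s=x$.

Expand each $g_{\beta,q}$ as a Laurent series in $e^{s-x}$. This writes $\phi=\sum_\mu\phi_\mu$, with $\mu$ ranging over the sets $\beta+\mathbb Z$. Each $\phi_\mu$ is $e^{\mu s}$ times a polynomial of degree less than $b$, and for real $s$,

$$
|\phi_\mu(s)|\le e^{\mathsf P}\mathcal M\,(1+|s-x|)^b\,e^{\mu(s-x)}. \tag{5}
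$$

The terms $\phi_\mu$ do not depend on $x$, since changing $x$ only re-expands the polynomials.

**Step 5: the middle piece.** Use (5) with $x=s_{j+1}-1$ when $\mu>0$, and with $x=s_j+1$ when $\mu<0$. Every nonzero $\mu$ has $|\mu|\ge1/(2b^2)$, and each half-open unit interval contains at most $b$ values of $\mu$. Therefore

$$
\int_I|\phi-\phi_0|\le e^{\mathsf P}\mathcal M\int_{L_0-1}^\infty(1+u)^be^{-u/(2b^2)}\,du.
$$

The factor $e^{\mathsf P}$ does not depend on $L_0$. So a suitable $L_0\le\mathsf P$ makes the right side at most $\eta\mathcal M/(4K)$.

The polynomial $\phi_0$ then satisfies $\int_I|\phi_0|\le2\mathcal M$. By (F2), $|\phi_0|\le2b^2\mathcal M/|I|$ on $I$. Wherever $|I|\,\phi>4b^2\mathcal M$, it follows that $\phi\le2|\phi-\phi_0|$.

With $B_1\ge4b^2$, the points of all middle pieces that are not good thus have total mass at most $\eta\mathcal M/2$. Adding the mass from Step 1 proves the lemma. ∎

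## Appendix E. Proof of Proposition 4.5

Take $\tilde Z$ and $w$ from Lemma B.1. Choose a chart at each level, indexed by $\mathbf j=(j_1,\dots,j_n)$, and let $u\in[0,1]^n$. Define $y=y^{\mathbf j}(\alpha,u)$ recursively: $y_k$ is the value at $u_k$ of chart $j_k$, built from $\zeta=(\alpha,y_{<k})$. Put

$$
Y_{\mathbf j}(\alpha,u)=w(\alpha,y)\prod_{k=1}^n\mathrm{Jac}_k.
$$

**Complexity.** For fixed $u$, composing the programs of Appendix D.1 computes $y$ and all the Jacobians from $\alpha$ in $O(n)$ steps. The $2M+3$ functions in part 3 are the polynomials defining $\tilde S$, the polynomial $Q$, and

$$
R=F^2e^{-2y_1}\prod_k\mathrm{Jac}_k^2,
$$

all evaluated at $(\alpha,y)$. Their signs determine whether $Y_{\mathbf j}>0$, and in that case $Y_{\mathbf j}^2=R/Q$. The degree is $O(A^2)=(nM\Delta)^{O(n)}$.

**Accuracy.** Fix $\alpha\in\mathcal A_0$. Changing variables one coordinate at a time gives, for every measurable set $E$,

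$$
\sum_{\mathbf j}\int\mathbb 1[y^{\mathbf j}\in E]\,Y_{\mathbf j}\,du=\int_{E\cap\mathcal C}w\,dy, \tag{6}
$$

where $\mathcal C$ is the set covered by nondegenerate charts at every level. If $\tilde Z(\alpha)=0$, all the $Y_{\mathbf j}$ vanish almost everywhere and part 2 holds. So assume $\tilde Z(\alpha)>0$.

Let $h_k(y_1,\dots,y_k)=\int w\,dy_{>k}$. Then $h_0=\tilde Z$, $h_n=w$ and $\int h_k\,dy_k=h_{k-1}$. As a function of $y_k$, the marginal $h_k$ is a positive multiple of the function $h$ in Appendix D. Also, $0<h_{k-1}<\infty$ outside a set of $w\,dy$-measure zero.

Call $y$ *good* if every coordinate is good in the sense of Lemma D.1. At a good point, $h_k\,\mathrm{Jac}_k\le B_1h_{k-1}$ for every $k$. Multiplying these inequalities gives

$$
w\prod_k\mathrm{Jac}_k\le B_1^n\tilde Z.
$$

By Lemma D.1 and Fubini's theorem, the remaining points have mass at most $n\eta\tilde Z$, plus the masses of the sets $\{\mathrm d_a(y_k)<\tau\}$. These sets shrink to null sets as $\tau\downarrow0$. Since $\mathcal A_0$ is finite, one value of $\tau$ makes the total at most $2n\eta\tilde Z$ for all the $\alpha$ under consideration.

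For uniform $u$, split $\sum_{\mathbf j}Y_{\mathbf j}=X+X'$ according to whether $y^{\mathbf j}$ is good. By (6),

$$
0\le X\le(KB_1)^n\tilde Z,\qquad(1-2n\eta)\tilde Z\le\mathbb EX\le\tilde Z,\qquad0\le\mathbb EX'\le2n\eta\tilde Z.
$$

Average $T_0=\lceil(KB_1)^{2n}/\eta^2\rceil$ independent copies, using points $u^{(1)},\dots,u^{(T_0)}$ that do not depend on $\alpha$. The average of $X$ has standard deviation at most $\eta\tilde Z$. The total expected absolute error is therefore at most $(4n+1)\eta\tilde Z\le5n\eta\tilde Z$.

The required functions are $Y_{\mathbf j}(\cdot,u^{(i)})/T_0$, with $R$ divided by $T_0^2$. There are at most $T_0K^n\le\mathsf P^n$ of them. Since $\log A=O(n\log(nM\Delta))$, this proves part 1 and completes the proof. ∎
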